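# EXACT BIAS OF THE SIMULTANEOUS PERTURBATION GRADIENT APPROXIMATION AND THE LEAST BIAS AT A GIVEN NOISE GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the exact worst-case bias of Spall's two-evaluation gradient approximation, and of its extrapolations of every order, under bounds on individual partial derivatives. In dimension $p$, with Bernoulli $\pm\delta$ perturbations and third partials bounded by $\beta(3)$ on the perturbation cube, the worst-case bias of a component is $(3p-2)\beta(3)\delta^2/6$. The original bound is quadratic in $p$ and requires analyticity. We then ask how small the componentwise bias can be made without increasing the sensitivity to Gaussian measurement noise. For any sequence of derivative bounds holding on all of $R^p$, at least one of order two or more being finite, we characterize the answer exactly for linear estimates. For arbitrary adaptive estimates we give it within a factor $2\sqrt2$. For analytic functions we also find the order of the best exponent available to linear estimates along Bernoulli directions, and show that it falls short of the optimum in high dimension.

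## 1. INTRODUCTION

A stochastic approximation (SA) search for the maximum of a likelihood $L(\theta)$, $\theta\in R^p$, needs an estimate of the gradient at each step. Spall [1987] obtained one from two evaluations of $L$ by perturbing all coordinates at once, each by at most $\delta$. His Theorem 1 assumes that the partials of every order $m$ are bounded by $\beta(m)=O(m!/(\delta p+\epsilon)^m)$. It bounds the bias of each component by

$$\delta^{-1}\sum_{i\ge1}\big[(p\delta)^{2i+1}-((p-1)\delta)^{2i+1}\big]\frac{\beta(2i+1)}{(2i+1)!}. \tag{1.1}$$

The first term is $(3p^2-3p+1)\beta(3)\delta^2/6$. His footnote 3 anticipates that (1.1) can be reduced.

Later work went in several directions. Spall [1992] obtained an $O(\delta^2)$ bias from three derivatives, without reducing the dimension factor. He also identified the leading coefficient as $\delta\to0$ (see also Li, Lam, and Peng [2026]). Higher orders in $\delta$ were reached through extrapolation or kernels by Fabian [1967], Polyak and Tsybakov [1990], Gerencsér [1999], Dippon [2003], and Pachal, Bhatnagar, and Prashanth [2022]. For spherical perturbations, bounds explicit in $p$ are given by Akhavan et al. [2024] and Loginov et al. [2026].

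As for optimality, Lam, Li, and Zhang [2020] show that central differences are the minimax linear estimate for $p=1$ under a third-order condition, with a gap polynomial in $p$ otherwise. Zhang et al. [2026] and Loginov et al. [2026] find the sharp power of $p$ in noisy strongly convex optimization. The latter also treat convex problems with $\ell_1$ smoothness. These results fix one order of smoothness, and their constants depend on it.

The goal here is to obtain exact values, or absolute constants, under Spall's entrywise bounds.

1. Theorem 1 replaces (1.1) by an attained bound, valid for every $\delta$ and every order of extrapolation. It needs finitely many derivatives, on a cube only.
2. Theorem 2 treats $\beta(m)=c\rho^m m!$ on $R^p$. Put $R=1/(\rho\delta\sqrt p)$ and $Y=\max\{R^{2/3},R/\sqrt p\}$. For $Y\ge3$, the least bias of a linear estimate along Bernoulli directions, at the noise gain of Spall's estimate, is $c\rho\,e^{-\Theta(Y)}$.
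3. Theorem 3 treats general bounds $\beta(m)$ on $R^p$ at the same noise gain. It reduces the linear problem exactly to one variable, and shows that adaptive nonlinear estimates gain at most a factor $2\sqrt2$. In the analytic case with $R\ge1$, the least bias is of order $c\rho\sqrt R\,e^{-R}$.

Section 2 defines the estimates and the noise gain. Section 3 contains the theorems and proofs. Section 4 evaluates the bounds in two examples, and Section 5 discusses what remains open.

## 2. OVERVIEW OF THE GRADIENT ESTIMATES

Subsection 2.1 describes the simultaneous perturbation estimates. Subsection 2.2 sets the terms on which they are compared with others. We place the current iterate at the origin and write $s=\nabla L(0)$.

### 2.1 The Estimates $\hat s$ and $\hat s^{[k]}$

Let $\Delta$ be a random vector whose law is unchanged when the sign of any one coordinate is reversed. Assume that

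$$0<|\Delta_j|\le\delta\ \text{ a.s.},\qquad E|\Delta_j|^{-1}<\infty,\qquad j=1,\dots,p .$$

This includes the independent symmetric perturbations of Spall [1987]. The *Bernoulli case* is $\Delta=\delta\varepsilon$ with $\varepsilon$ uniform on $\{-1,1\}^p$. For $t>0$ put

$$\hat s_l(t)=\frac{L(t\Delta)-L(-t\Delta)}{2t\Delta_l}. \tag{2.1}$$

Spall's estimate is $\hat s=\hat s(1)$.

Given nodes $0<t_1<\dots<t_k$, let

$$w_i=\prod_{j\ne i}\frac{t_j^2}{t_j^2-t_i^2},\qquad \lambda=\sum_i\frac{|w_i|}{t_i}.$$

Draw $I$ independently of $\Delta$, with $P(I=i)=|w_i|/(\lambda t_i)$, and set

$$\hat s_l^{[k]}=\lambda\,\mathrm{sgn}(w_I)\,\frac{L(t_I\Delta)-L(-t_I\Delta)}{2\Delta_l}. \tag{2.2}$$

This uses two evaluations, and $E\hat s^{[k]}=\sum_iw_iE\hat s(t_i)$. It combines Fabian's extrapolation with the random step of Polyak and Tsybakov. For $k=1$ and $t_1=1$ it equals $\hat s$. For $t_i=2i-1$ it has the same mean as the balanced estimate of Pachal et al. [2022].

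### 2.2 Regularity Conditions and Noise Gain

Let $\beta(m)\in(0,\infty]$ for $m\ge1$, with $\beta(m)<\infty$ for at least one $m\ge2$. Let $\mathcal F_p(\beta)$ be the set of $L\in C^\infty(R^p)$ such that $|\partial^\alpha L|\le\beta(|\alpha|)$ everywhere, for all multi-indices $\alpha\ne0$.

Bias can always be lowered by shrinking the steps, at the price of magnifying errors in the evaluations. A fair comparison must hold this magnification fixed.

A *procedure* draws a random seed $\xi$ and makes $n$ measurements $y_i=L(x_i)+\sigma\zeta_i$. Here $\sigma>0$, and the $\zeta_i$ are independent $N(0,1)$ variables, independent of $\xi$. Each $x_i$ is a measurable function of $(\xi,y_1,\dots,y_{i-1})$. The output $\tilde s$ is a measurable function of $(\xi,y_1,\dots,y_n)$, integrable for every $L\in\mathcal F_p(\beta)$. Its *bias* $B$ and *noise gain* $N$ are defined by

$$B=\sup_{L\in\mathcal F_p(\beta)}\max_l|E\tilde s_l-s_l|,\qquad N^2=\frac n{\sigma^2}\sup_{L\in\mathcal F_p(\beta)}E\|\tilde s-E(\tilde s\,|\,\xi)\|_2^2 .$$

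Averaging independent copies of a procedure changes neither quantity. In the Bernoulli case, (2.2) applied to noisy measurements has $N=\lambda\sqrt p/\delta$. In particular, $\hat s$ has $N=\sqrt p/\delta$.

A procedure is *linear* if $\tilde s=\sum_iW_iy_i$, where the points $x_i$ and the vectors $W_i$ depend only on $\xi$. In that case

$$N^2=n\,E\sum_i\|W_i\|_2^2\ \ge\ \Big(E\sum_i\|W_i\|_2\Big)^2. \tag{2.3}$$

A linear procedure is *of Bernoulli type* if $x_i=T_i\varepsilon^{(i)}$ and $W_i=V_i\varepsilon^{(i)}$, where each $\varepsilon^{(i)}$ is uniform on $\{-1,1\}^p$ and independent of the scalars $(T_i,V_i)$. This allows any kernel or extrapolation rule along Bernoulli directions.

Consider all procedures with $N\le\sqrt p/\delta$ and any $n$. Let

$$B_{\rm all}\le B_{\rm lin}\le B_{\rm Ber}$$

be the infima of $B$ over all of them, over the linear ones, and over those of Bernoulli type.

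## 3. THE BIAS IN THE ESTIMATES

### 3.1 Introduction

Subsection 3.2 treats simultaneous perturbations, and Subsection 3.3 treats arbitrary procedures. Both rest on an identity that averages over the signs before any remainder is estimated.

Let $U_0=\pm1$ with equal probability. For $j\ge1$, let $U_j$ have density proportional to $(1-u^2)^{j-1}$ on $[-1,1]$. Fix $d\in(0,\infty)^p$. For a multi-index $\gamma$ define

$$M_\gamma g(z)=E\,g\big(\sqrt z\,d_1U_{\gamma_1},\dots,\sqrt z\,d_pU_{\gamma_p}\big),$$

where the $p$ variables are drawn independently. Write $e_1,\dots,e_p$ for the unit vectors. For $p=1$, the next lemma is a classical formula related to the theorem of Whitney [1943] on even functions.

**Lemma 1.** Let $g$ be of class $C^{2k}$ near the box $\{|x_j|\le\tau d_j\ \forall j\}$, and let $\gamma\in\{0,e_1,\dots,e_p\}$. Then $M_\gamma g\in C^k[0,\tau^2]$ and

$$\frac{(M_\gamma g)^{(k)}}{k!}=\sum_{|\alpha|=k}\frac{d^{2\alpha}}{(2\alpha+\gamma)!}\,M_{\gamma+\alpha}(\partial^{2\alpha}g). \tag{3.1}$$

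*Proof.* The odd moments of $U_j$ vanish, and for $q\ge1$

$$EU_j^{2q}=\frac{(2q-1)!!}{(2j+1)(2j+3)\cdots(2j+2q-1)}=\frac{2q-1}{2j+1}\,EU_{j+1}^{2q-2}.$$

Hence, for every multi-index $\gamma$ and every monomial $g$,

$$(M_\gamma g)'=\sum_{j=1}^p\frac{d_j^2}{2(2\gamma_j+1)}\,M_{\gamma+e_j}(\partial_j^2g).$$

Polynomials are dense in $C^2$ of the box, so this holds for all $g\in C^2$, including at $z=0$.

Apply the identity $k$ times. Each $\alpha$ with $|\alpha|=k$ arises in $k!/\alpha!$ ways. Since

$$\prod_{i=0}^{a-1}\frac1{2(2i+1)}=\frac{a!}{(2a)!},\qquad \prod_{i=1}^{a}\frac1{2(2i+1)}=\frac{a!}{(2a+1)!},$$

each way contributes the factor $d^{2\alpha}\alpha!/(2\alpha+\gamma)!$. This gives (3.1). *Q.E.D.*

The $w_i$ are the Lagrange weights at $0$ for the nodes $t_i^2$. Therefore, for $G\in C^k[0,t_k^2]$, there is a $z^*\in[0,t_k^2]$ such that

$$G(0)-\sum_iw_iG(t_i^2)=(-1)^k(t_1\cdots t_k)^2\,\frac{G^{(k)}(z^*)}{k!}. \tag{3.2}$$

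### 3.2 Theorems and Corollaries

Theorem 1 gives the exact worst-case bias of (2.2). Two corollaries specialize it.

**Theorem 1.** Let $\Delta$ be as in Subsection 2.1, and fix $k\ge1$ and $l$. Suppose that $L$ is of class $C^{2k+1}$ near $\Omega=[-t_k\delta,t_k\delta]^p$, and that $|\partial^{2\alpha+e_l}L|\le\beta_\alpha<\infty$ on $\Omega$ whenever $|\alpha|=k$. Then

$$\big|E\hat s_l^{[k]}-s_l\big|\le(t_1\cdots t_k)^2\sum_{|\alpha|=k}\frac{\beta_\alpha\,E\Delta^{2\alpha}}{(2\alpha+e_l)!}. \tag{3.3}$$

Equality holds for $L(x)=\sum_{|\alpha|=k}\beta_\alpha x^{2\alpha+e_l}/(2\alpha+e_l)!$.

*Proof.* Condition on $d=(|\Delta_1|,\dots,|\Delta_p|)$. Then $\Delta_j=d_j\varepsilon_j$ with independent uniform signs. Use the symmetry $\varepsilon\to-\varepsilon$, then average over $\varepsilon_l$ and write the resulting difference as an integral of $\partial_lL$. This gives

$$E[\hat s_l(t)\,|\,d]=\frac{E[\varepsilon_lL(td_1\varepsilon_1,\dots,td_p\varepsilon_p)\,|\,d]}{td_l}=G(t^2),\qquad G=M_{e_l}(\partial_lL).$$

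Here $G(0)=s_l$. By (3.1) and (3.2),

$$s_l-E[\hat s_l^{[k]}\,|\,d]=(-1)^k(t_1\cdots t_k)^2\sum_{|\alpha|=k}\frac{d^{2\alpha}}{(2\alpha+e_l)!}\,M_{e_l+\alpha}(\partial^{2\alpha+e_l}L)(z^*).$$

Each $M$ is an average over points of $\Omega$, so the last factor is at most $\beta_\alpha$ in magnitude. For the stated polynomial it equals $\beta_\alpha$ for every $d$. Taking the expectation over $d$ proves both assertions. *Q.E.D.*

**Corollary 1-1.** If $L$ is of class $C^3$ near $[-\delta,\delta]^p$ and its third partials are bounded by $\beta(3)$ on that cube, then

$$|E\hat s_l-s_l|\le\frac{\beta(3)}6\Big(E\Delta_l^2+3\sum_{j\ne l}E\Delta_j^2\Big)\le\frac{3p-2}6\,\beta(3)\,\delta^2 .$$

The first bound is attained for every admissible law of $\Delta$, and the second in the Bernoulli case.

**Corollary 1-2.** In the Bernoulli case, the worst-case bias of $\hat s_l^{[k]}$, over functions whose partials of order $2k+1$ are bounded by $\beta(2k+1)$ on $\Omega$, equals

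$$C_k(p)\,(t_1\cdots t_k)^2\,\frac{\beta(2k+1)}{(2k+1)!}\,\delta^{2k},\qquad C_k(p)=\frac{E(\varepsilon_1+\dots+\varepsilon_p)^{2k+2}}p. \tag{3.4}$$

Moreover, $C_k(p)\le\min\{(2k+1)!!\,p^k,\ p^{2k}\}$, and $C_k(p)\sim(2k+1)!!\,p^k$ as $p\to\infty$ with $k$ fixed.

*Proof of Corollaries.* Take all $\beta_\alpha=\beta(2k+1)$. Every partial of order $2k+1$ of the extremal polynomial is then $0$ or $\beta(2k+1)$, so the polynomial is admissible. Corollary 1-1 is the case $k=1$, $t_1=1$.

Let $S=\sum_j\varepsilon_j$. The multinomial theorem and symmetry give

$$\sum_{|\alpha|=k}\frac{(2k+1)!}{(2\alpha+e_l)!}=E[\varepsilon_lS^{2k+1}]=\frac{ES^{2k+2}}p .$$

The even moments of $S/\sqrt p$ are at most those of a standard normal variable, and converge to them. Also $ES^{2k+2}\le p^{2k}ES^2=p^{2k+1}$. *Q.E.D.*

*Note.* Spall writes his derivative bounds at the perturbed points, but his Taylor remainder also uses them in between. We read them as holding on the cube. The extremal cubic then satisfies his hypotheses, so no bound in terms of $\beta(3),\beta(4),\dots$ can improve on Corollary 1-1.

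*Note.* For fixed $k$, nodes, and $\beta(2k+1)$, (3.4) bounds the Euclidean norm of the bias by a multiple of $p^{k+1/2}\delta^{2k}$. Under entrywise bounds, the operator and Hilbert–Schmidt norms of the derivative can be as large as $p^{k+1/2}\beta(2k+1)$. At the corresponding radius $\delta\sqrt p$, the spherical bounds of Akhavan et al. [2024, Lemma 6] and Loginov et al. [2026, Proposition 1] then give $p^{2k+1/2}\delta^{2k}$ and $p^{(3k+1)/2}\delta^{2k}$, respectively.

Because (3.4) is explicit in $k$, the order can be optimized for analytic functions. Theorem 2 shows that no other rule of Bernoulli type does essentially better.

**Theorem 2.** Let $\beta(m)=c\rho^mm!$ with $c,\rho>0$. Put $R=1/(\rho\delta\sqrt p)$ and $Y=\max\{R^{2/3},R/\sqrt p\}$. If $Y\ge3$, then

$$c\rho\,e^{-4Y}\le B_{\rm Ber}\le c\rho\,e^{-Y/3}.$$

The upper bound holds for the two-evaluation estimate (2.2) in the Bernoulli case, with $k=\lfloor Y/3\rfloor$ and

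$$t_i=2k\sin\frac{(2i-1)\pi}{4k+2},\qquad i=1,\dots,k. \tag{3.5}$$

*Proof. Upper bound.* The nodes (3.5) are of Chebyshev type; for such designs in SA see Fabian [1968]. We first show that, for every $k\ge1$,

$$(t_1\cdots t_k)^2=k^{2k},\qquad\lambda=1. \tag{3.6}$$

Put $m=2k+1$, $h=2k$, and $P(t)=\sin(m\arcsin(t/h))$. This is an odd polynomial of degree $m$ with leading coefficient $(-4)^kh^{-m}$. It satisfies $P'(0)=m/h$ and $P(t_i)=(-1)^{i-1}=\mathrm{sgn}\,w_i$.

The zeros of $P'$ are the $\pm t_i$. Evaluating its factorization at $0$ gives $(t_1\cdots t_k)^2=(h/2)^{2k}$. Now (3.2) with $G(z)=P(\sqrt z)/\sqrt z$ reads $m/h-\lambda=1/h$. This proves (3.6), so the noise gain is $\sqrt p/\delta$.

By Corollary 1-2 and $(2k+1)!!\le(3k)^k$, the bias is at most

$$c\rho\,(k\rho\delta)^{2k}C_k(p)\le c\rho\Big[\frac{k^2}{R^2}\min\{3k,p\}\Big]^k .$$

If $Y=R^{2/3}$, then $3k^3/R^2\le1/9$. If $Y=R/\sqrt p$, then $k^2p/R^2\le1/9$. Since $k\ge Y/6$, the bias is at most $c\rho\,9^{-Y/6}\le c\rho\,e^{-Y/3}$.

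*Lower bound.* Set

$$q=\min\{p,\lceil R^{2/3}\rceil\},\qquad r=\lfloor p/q\rfloor\ge\frac p{2q},\qquad\omega=\frac2{q\delta\sqrt r}.$$

Let $Q(z)=\sum_{j=0}^{q-1}a_jz^j$ be the Chebyshev polynomial with $Q(\cos\vartheta)=\sin q\vartheta/\sin\vartheta$. Then $Q(1)=q$, and $(1-z^2)Q(z)^2\le1$ on $[-1,1]$. The three-term recurrence gives $\sum_j|a_j|\le3^{q-1}$. Define

$$L(x)=A_0\sum_{j=0}^{q-1}a_j\sin\big(\omega(x_1+\dots+x_{r(j+1)})\big),\qquad A_0=3^{1-q}c\,e^{-\omega/\rho}.$$

The partials of order $m$ are bounded by $ce^{-\omega/\rho}\omega^m\le c\rho^mm!$, so $L\in\mathcal F_p(\beta)$. Also $s_1=A_0\omega q=2A_0/(\delta\sqrt r)$.

With $u=\cos\omega t$,

$$g(t)\equiv E[\varepsilon_1L(t\varepsilon)]=A_0\sin(\omega t)\,u^{r-1}Q(u^r).$$

This vanishes when $|u|=1$. Otherwise

$$g(t)^2\le A_0^2\,\frac{(1-u^2)u^{2r-2}}{1-u^{2r}}=\frac{A_0^2\,u^{2r-2}}{1+u^2+\dots+u^{2r-2}}\le\frac{A_0^2}r .$$

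For a procedure of Bernoulli type with $N\le\sqrt p/\delta$, (2.3) gives $E\sum_i|V_i|\le1/\delta$. Hence

$$|E\tilde s_1|=\Big|E\sum_iV_i\,g(T_i)\Big|\le\frac{A_0}{\delta\sqrt r}.$$

It follows that $B\ge A_0/(\delta\sqrt r)\ge A_0\rho R$.

Finally, $R\ge1$, $q-1\le Y$, and $\omega/\rho\le2\sqrt2\,R/\sqrt q\le2\sqrt2\,Y$. The lower bound follows because $\log3+2\sqrt2<4$. *Q.E.D.*

### 3.3 Comparison with the Bias in Arbitrary Estimates

We now remove the restriction to Bernoulli directions. Write $\|\cdot\|$ for the supremum norm, and $\mathcal O$ for the set of odd functions in $\mathcal F_1(\beta)$. Define

$$\nu=\frac1{\delta\sqrt p},\qquad A(\omega)=\inf_{m\ge1}\frac{\beta(m)}{\omega^m},\qquad\Phi=\sup_{\omega>\nu}(\omega-\nu)A(\omega),$$

$$b=\sup\{\varphi'(0)-\nu\|\varphi\|:\ \varphi\in\mathcal O\text{ bounded}\}.$$

The constraint on the noise gain is $N\le p\nu$.

Given finitely many $t_i>0$ and real $\mu_i$, let $\bar\mu=\sum_i|\mu_i|$. Draw $J$ uniformly from $\{1,\dots,p\}$ and, independently, $I$ with $P(I=i)=|\mu_i|/\bar\mu$. The *axis estimate* is

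$$\tilde s=\tfrac12\,p\,\bar\mu\,\mathrm{sgn}(\mu_I)\,\big[L(t_Ie_J)-L(-t_Ie_J)\big]\,e_J, \tag{3.7}$$

with $\tilde s=0$ if $\bar\mu=0$. It uses two evaluations and has noise gain $p\bar\mu$.

**Theorem 3.** For every $p$, $\delta$, and sequence $\beta$ as in Subsection 2.2,

$$B_{\rm lin}=b,\qquad\Phi\le b\le2\Phi,\qquad\Phi/\sqrt2\le B_{\rm all}\le b .$$

The infimum $B_{\rm lin}$ is approached by estimates of the form (3.7).

The proof uses two tools. The first is the inequality of Kolmogorov [1939]. For bounded smooth $\varphi$ on the real line and $m\ge2$,

$$\|\varphi'\|^m\le\kappa_m\|\varphi\|^{m-1}\|\varphi^{(m)}\|,\qquad\kappa_m=\frac{K_{m-1}^m}{K_m^{m-1}},\qquad K_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}}, \tag{3.8}$$

and $\kappa_m$ is the best constant. The inequality holds trivially for $m=1$ with $\kappa_1=1$.

We have $\kappa_2=2$, $\kappa_3=9/8$, and $\kappa_m\le2$ for all $m$. Indeed, for odd $m\ge3$, $K_{m-1}<4/\pi<K_m$ gives $\kappa_m<4/\pi$. For even $m\ge4$,

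$$\kappa_m\le\frac4\pi(1+2\cdot3^{-m})^m(1-3^{-m-1})^{-m}\le\frac4\pi e^{4/27}<2 .$$

The second tool is an auxiliary bound for radial functions. For related formulas see Mihula and Vybíral [2026].

**Lemma 2.** Let $\varphi$ be odd and smooth, and let $F(x)=\varphi(\|x\|_2)\,x/\|x\|_2$, with $F(0)=0$. Then $F$ is smooth, and $|\partial^\alpha F_l|\le\|\varphi^{(|\alpha|)}\|$ for all $\alpha$ and $l$.

*Proof.* Let $\psi$ be an even primitive of $\varphi$, and put $H(z)=\psi(\sqrt z)$. By Lemma 1, $H$ is smooth on $[0,\infty)$ and

$$H^{(j)}(r^2)/j!=E\psi^{(2j)}(r|U_j|)/(2j)! .$$

Thus $\Psi(x)=H(\|x\|_2^2)$ is smooth, and $F=\nabla\Psi$.

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach [1938]). It therefore suffices to show that the $m$th derivative of $\Psi$ in any unit direction $u$ satisfies $|D_u^m\Psi(x)|\le\|\psi^{(m)}\|$. By continuity we may assume that $r=\|x\|_2>0$ and $a=u^Tx/r\ne0$.

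Since $\|x+\tau u\|_2^2=(r+a\tau)^2+(1-a^2)\tau^2$, expanding $H$ about $(r+a\tau)^2$ gives

$$\Psi(x+\tau u)=\sum_{j\le m/2}\frac{(1-a^2)^j\tau^{2j}}{(2j)!}\,E\psi^{(2j)}\big((r+a\tau)|U_j|\big)+O(|\tau|^{m+1}).$$

Comparing coefficients of $\tau^m$,

$$D_u^m\Psi(x)=\sum_{j\le m/2}\binom m{2j}a^{m-2j}(1-a^2)^j\,E\big[|U_j|^{m-2j}\psi^{(m)}(r|U_j|)\big].$$

The beta integral gives

$$E|U_j|^{m-2j}=\frac{(2j-1)!!}{(m-2j+1)(m-2j+3)\cdots(m-1)},\qquad\text{so}\qquad\binom m{2j}E|U_j|^{m-2j}=\binom{m/2}j .$$

With $z=(1-a^2)/a^2\ge0$, we obtain

$$|D_u^m\Psi(x)|\le\|\psi^{(m)}\|\,|a|^m\sum_{j\le m/2}\binom{m/2}jz^j\le\|\psi^{(m)}\|\,|a|^m(1+z)^{m/2}=\|\psi^{(m)}\|.$$

The second inequality holds because the derivative of order $\lfloor m/2\rfloor+1$ of $(1+z)^{m/2}$ is nonnegative. *Q.E.D.*

*Proof of Theorem 3.*

*Step 1: $\Phi\le b\le2\Phi<\infty$.* The function $A(\omega)\sin\omega t$ lies in $\mathcal O$, which gives $b\ge\Phi\ge0$.

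Conversely, let $\varphi\in\mathcal O$ have $\varphi'(0)>\nu\|\varphi\|$, and put $\omega=\varphi'(0)/\|\varphi\|$. By (3.8), $\|\varphi\|\omega^m\le\kappa_m\beta(m)$ for all $m$. Hence $\|\varphi\|\le2A(\omega)$, and

$$\varphi'(0)-\nu\|\varphi\|=(\omega-\nu)\|\varphi\|\le2\Phi .$$

Finally, $\Phi<\infty$ because $\beta(m)<\infty$ for some $m\ge2$.

*Step 2: $B_{\rm lin}\le b$.* This step is the one-variable duality of Stechkin [1967] and Gabushin [1970], which we need for finitely supported rules.

The odd part $\varphi$ of $t\mapsto L(te_l)$ lies in $\mathcal O$. The $l$th component of (3.7) has mean $\sum_i\mu_i\varphi(t_i)$, while $s_l=\varphi'(0)$.

For a finite set $T=\{t_i\}$, the expression $\varphi'(0)-\sum_i\mu_i\varphi(t_i)$ is affine in $\varphi$ on the convex set $\mathcal O$. It is affine and continuous in $\mu$ on the compact convex set $\{\bar\mu\le\nu\}$. By the minimax theorem (Fan [1953]) and $\mathcal O=-\mathcal O$,

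$$\min_{\bar\mu\le\nu}\ \sup_{\varphi\in\mathcal O}\Big|\varphi'(0)-\sum_i\mu_i\varphi(t_i)\Big|=\sup_{\varphi\in\mathcal O}\Big[\varphi'(0)-\nu\max_T|\varphi|\Big]\equiv b_T .$$

It remains to show that $\inf_Tb_T\le b$.

Suppose instead that $\inf_Tb_T>b+\eta$ for some $\eta>0$. Let $T_j=\{i2^{-j}:1\le i\le4^j\}$, and choose $\varphi_j\in\mathcal O$ with $\varphi_j'(0)>b+\eta+\nu\max_{T_j}|\varphi_j|$. Put $\tau_j=1/\varphi_j'(0)\in(0,1/\eta)$ and $g_j=\tau_j\varphi_j$. Then

$$g_j'(0)=1,\qquad\nu\max_{T_j}|g_j|\le1-\tau_j(b+\eta),\qquad\|g_j^{(i)}\|\le\tau_j\beta(i).$$

Fix $m\ge2$ with $\beta(m)<\infty$. For large $j$, the $g_j$ are uniformly bounded at the points $1,\dots,m$, and their $m$th derivatives are uniformly bounded. Their Taylor polynomials of degree $m-1$ at $0$ therefore have bounded coefficients.

By the Arzelà–Ascoli theorem, along a subsequence $\tau_j\to\tau$ and $g_j\to g$ in $C^1$ on compact sets. The limit is odd and satisfies $g'(0)=1$ and $\nu\|g\|\le1-\tau(b+\eta)$.

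Let $\tilde g$ be the convolution of $g$ with an even smooth probability density of small support. Then $\|\tilde g\|\le\|g\|$, and $\tilde g'(0)$ can be made arbitrarily close to $1$. Also $\|\tilde g^{(i)}\|\le\tau\beta(i)$ whenever $\beta(i)<\infty$.

If $\tau=0$, then $\tilde g$ is a bounded nonconstant polynomial, which is impossible. If $\tau>0$, then $\tilde g/\tau\in\mathcal O$, and so $b\ge(1-\nu\|g\|)/\tau\ge b+\eta$. This too is impossible.

*Step 3: $B_{\rm lin}\ge b$.* Radial fields, with the signal summed over coordinates, were used for lower bounds by Zhang et al. [2026]. Lemma 2 lets us use them with no loss in the constants.

Take a bounded $\varphi\in\mathcal O$ and form $F$. Then $F_l\in\mathcal F_p(\beta)$, $\partial_lF_l(0)=\varphi'(0)$, and $\|F(x)\|_2\le\|\varphi\|$. Apply a linear procedure to $L=F_l$, and sum the bias of component $l$ over $l$. By (2.3),

$$pB\ge p\varphi'(0)-E\sum_iW_i^TF(x_i)\ge p\varphi'(0)-p\nu\|\varphi\| .$$

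Now take the supremum over $\varphi$.

*Step 4: $B_{\rm all}\ge\Phi/\sqrt2$.* We use an integrated Cramér–Rao argument; for lower bounds on bias at a given variance see Low [1995]. Fix $\omega>\nu$, and write $A=A(\omega)$ and $h=1/\sqrt2$. For $v\in[-h,h]^p$ define

$$L_v(x)=A\,\mathrm{Im}\prod_{j=1}^p\big(\cos\omega x_j+\mathrm i\,v_j\sin\omega x_j\big).$$

This is the expectation of $A\sin(\omega\sum_j\eta_jx_j)$ over independent signs $\eta_j$ with means $v_j$. Hence $L_v\in\mathcal F_p(\beta)$ and $|L_v|\le A$. Also $\nabla L_v(0)=A\omega v$ and $L_0=0$.

With $q_j=\sin^2\omega x_j$,

$$\|\nabla_vL_v(x)\|_2^2\le A^2\sum_lq_l\prod_{j\ne l}(1-q_j/2)\le A^2. \tag{3.9}$$

To see the last inequality, note that the sum is affine in each $q_j$, so its maximum over $[0,1]^p$ is at a vertex. At a vertex with $r$ ones it equals $r2^{1-r}\le1$.

Take any procedure with $N\le p\nu$, and put $f(v,\xi)=E_v(\tilde s\,|\,\xi)$. Under $v=0$ the $y_i$ are independent normal variables, and $E_0(\|\tilde s\|_2^2\,|\,\xi)<\infty$ for almost every $\xi$. The likelihood ratio of $v$ to $0$, and its gradient in $v$, are bounded by $C\exp(C\sum_i|y_i|)$ for a constant $C$. We may therefore differentiate under the integral sign:

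$$\frac{\partial f_l}{\partial v_l}=E_v\big[(\tilde s_l-f_l)Z_l\,\big|\,\xi\big],\qquad Z=\sigma^{-1}\sum_{i=1}^n\zeta_i\nabla_vL_v(x_i).$$

The terms of $Z$ are martingale differences, so (3.9) gives $E_v\|Z\|_2^2\le nA^2/\sigma^2$. By the Cauchy–Schwarz inequality,

$$\sum_lE\Big|\frac{\partial f_l}{\partial v_l}\Big|\le AN\le Ap\nu\qquad\text{for every }v. \tag{3.10}$$

On the other hand, as $v_l$ goes from $-h$ to $h$ with the other coordinates fixed, $E_v\tilde s_l$ increases by at least $2hA\omega-2B$. Thus the average of $E|\partial f_l/\partial v_l|$ over the cube is at least $A\omega-B/h$.

Comparison with (3.10) gives $B\ge h(\omega-\nu)A(\omega)$. Taking the supremum over $\omega$ completes the proof. *Q.E.D.*

The next corollaries cover a single derivative bound and the two special cases of Spall [1987].

**Corollary 3-1.** If $\beta(m)$ is finite for just one $m\ge2$, and $\beta(1)=\infty$, then

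$$B_{\rm lin}=\kappa_m\frac{(m-1)^{m-1}}{m^m}\,\beta(m)\,(\delta\sqrt p)^{m-1}.$$

For $m=3$ this is $p\beta(3)\delta^2/6$. The worst-case bias of the Bernoulli estimate $\hat s$ exceeds it by exactly the factor $3-2/p$.

**Corollary 3-2.** If $\beta(m)=c\rho^m$, then $B_{\rm lin}=c\max\{\rho-\nu,0\}$. In particular, $B_{\rm all}=0$ if and only if $\rho\delta\sqrt p\le1$.

**Corollary 3-3.** If $\beta(m)=c\rho^mm!$ and $R=1/(\rho\delta\sqrt p)\ge1$, then $B_{\rm all}$ and $B_{\rm lin}$ are within absolute constant factors of $c\rho\sqrt R\,e^{-R}$.

*Proof of Corollaries.* In Corollary 3-1, the supremum defining $\Phi$ is attained at $\omega^*=m\nu/(m-1)$, and Step 1 gives $b\le\kappa_m\Phi$. For the reverse inequality, take a nearly extremal function in (3.8). After mollifying, translating, and taking its odd part, we may assume that it is smooth, odd, and nearly extremal with $\varphi'(0)$ in place of $\|\varphi'\|$. Rescale it in both variables so that $\|\varphi^{(m)}\|=\beta(m)$ and $\varphi'(0)/\|\varphi\|=\omega^*$. This gives $b=\kappa_m\Phi$. The last assertion follows from Corollary 1-1.

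In Corollary 3-2, $A(\omega)=c\rho/\omega$ for $\omega\le\rho$, and $A(\omega)=0$ for $\omega>\rho$. Thus $\Phi=c\max\{\rho-\nu,0\}$. In Step 1, $\|\varphi\|\le2A(\omega)$ forces $\omega\le\rho$. Hence $\varphi'(0)(1-\nu/\omega)\le c\rho(1-\nu/\rho)$, and $b=\Phi$.

In Corollary 3-3, Stirling's formula gives, for $x\ge1$,

$$\sqrt x\,e^{-x}\le\inf_{m\ge1}m!\,x^{-m}\le e^2\sqrt x\,e^{-x},$$

the infimum being attained at $m=\lfloor x\rfloor$. So $\Phi$ is within absolute factors of $c\rho\sup_{u>0}u\sqrt{R+u}\,e^{-R-u}$. Now use $R\le R+u\le R(1+u)$. *Q.E.D.*

*Note.* Step 2 does not exhibit the best weights. An explicit axis estimate of gain $\sqrt p/\delta$ uses the steps $t_i\delta\sqrt p$ and the weights $\mu_i=\nu w_i/t_i$, with $t_i$ from (3.5). By Corollary 1-2 in dimension one and (3.6), its bias is at most

$$\frac{\beta(2k+1)}{(2k+1)!}\,(k\delta\sqrt p)^{2k}. \tag{3.11}$$

For $k=1$ it attains the value in Corollary 3-1 with $m=3$. In the analytic case with $R\ge e$, the choice $k=\lfloor R/e\rfloor$ gives bias at most $c\rho e^{-2k}$, and uses $L$ only within distance $2/(e\rho)$ of the iterate.

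## 4. NUMERICAL ILLUSTRATION

The table evaluates the bias bounds for $\beta(m)=m!$, at the values $\delta=0.01$ and $p=15,3$ used by Spall [1987]. The entries are rounded values of the formulas, not simulation results. Every estimate uses two evaluations and has noise gain $\sqrt p/\delta$.

| Estimate and bound | $p=15$ | $p=3$ |
|---|---|---|
| $\hat s$, original bound (1.1) | $6.5\times10^{-2}$ | $1.9\times10^{-3}$ |
| $\hat s$, Corollary 1-1 | $4.3\times10^{-3}$ | $7.0\times10^{-4}$ |
| $\hat s^{[2]}$, (3.4) with nodes (3.5) | $4.7\times10^{-4}$ | $9.8\times10^{-6}$ |
| $\hat s^{[3]}$, (3.4) with nodes (3.5) | $2.0\times10^{-4}$ | $4.0\times10^{-7}$ |
| Axis estimate, (3.11) with $k=3$ | $2.5\times10^{-6}$ | $2.0\times10^{-8}$ |

At order $k$, the ratio of the Bernoulli bound to the axis bound is $C_k(p)/p^k$, which tends to $(2k+1)!!$ as $p$ grows. This factor accounts for the exponent $R^{2/3}$ in Theorem 2, against $R$ in Corollary 3-3.

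## 5. CONCLUDING REMARKS

Under entrywise derivative bounds, the worst-case bias of the simultaneous perturbation estimate is linear in $p$, and Theorem 1 gives it exactly at every order. With the noise gain fixed and bounds holding on all of $R^p$, two evaluations along a random axis come arbitrarily close to the least bias of any linear estimate.

These are worst-case statements. When most mixed partials vanish, (3.3) can be independent of $p$, and simultaneous perturbation keeps its advantage. The noise gain also counts only the variance caused by measurement noise. The lower bounds therefore remain valid if total variance is constrained instead, but the upper bounds do not control the variance caused by the random directions and steps. No convergence rate for the SA recursion is claimed, and we have not determined whether $B_{\rm all}=B_{\rm lin}$ in general.
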